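# Convergence of an algorithm for Hammerstein inclusions: a short proof and a necessary correction

Claude

*Autonomous unpublished manuscript*

#### Abstract

Let $E$ be a real Banach space such that $E$ and $E^*$ are $q$-uniformly smooth, $1<q\le 2$. Let $F:E\to2^{E^*}$ and $K:E^*\to E$ be everywhere defined, bounded and maximal monotone, and let $0\in u+KFu$ be solvable. We give a short proof that the algorithm of Sene, Ndiaye and Djitte converges strongly, provided that their conditions comparing the step $\lambda_n$ with the regularization parameter $\theta_n$ are imposed on $\lambda_n^{q-1}$. The proof uses one inequality three times, and needs no resolvents or implicit scheme. For $q=2$ it gives their theorem as published. For $q<2$ a correction is needed: we show that the published theorem is false in every $\ell_p$ with $1<p<\infty$, $p\ne2$, and that our exponent is optimal in these spaces.

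Keywords: Hammerstein inclusion, maximal monotone mapping, iterative regularization, averaging.

2020 MSC: 47H05, 47H30, 47J25.

## 1. Introduction

Let $E$ be a real Banach space with dual $E^*$ and normalized duality mapping $J$. A mapping $A:E\to2^{E^*}$ is *monotone* if $\langle x-y,f-g\rangle\ge0$ whenever $f\in Ax$ and $g\in Ay$. It is *maximal monotone* if it also has no proper monotone extension, and *bounded* if it sends bounded sets to bounded sets. Given $F:E\to2^{E^*}$ and $K:E^*\to E$, we consider the Hammerstein inclusion
$$0\in u+KFu. \tag{1.1}$$
The model case is a nonlinear integral equation, with $K$ an integral operator and $F$ a superposition operator.

Chidume and Zegeye [7] treated such problems in Hilbert space through the system $v\in Fu$, $u+Kv=0$, which is monotone in the pair $(u,v)$. Combining this with iterative regularization, as in Bruck [2], leads to the algorithm
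$$
\begin{aligned}
Ju_{n+1}&=Ju_n-\lambda_n(f_n-v_n)-\lambda_n\theta_n(Ju_n-Ju_1),\qquad f_n\in Fu_n,\\
J^{-1}v_{n+1}&=J^{-1}v_n-\lambda_n(Kv_n+u_n)-\lambda_n\theta_n(J^{-1}v_n-J^{-1}v_1).
\end{aligned}\tag{1.2}
$$
Chidume and Idu [6] studied iterations of this kind in uniformly convex and uniformly smooth spaces. Sene, Ndiaye and Djitte published the following statement.

**Statement 1.1** ([15, Theorems 3.9 and 3.11]). *Assume that $E$ is either*

*(a) 2-uniformly convex and $r$-uniformly smooth for some $r>1$, or*

*(b) 2-uniformly smooth and $s$-uniformly convex for some $s>1$.*

*Assume that $F$ and $K$ are everywhere defined, bounded and maximal monotone, that $F$ is onto with convex values, and that (1.1) is solvable. Fix $(u_1,v_1)\in E\times E^*$, and consider parameters $\lambda_n,\theta_n\in(0,1)$ with*
$$
\theta_n\to0,\quad \sum\lambda_n\theta_n=\infty,\quad \lambda_n=o(\theta_n),\quad \sum\lambda_n^2<\infty,\quad \limsup_{n\to\infty}\frac{\theta_{n-1}/\theta_n-1}{\lambda_n\theta_n}\le0. \tag{1.3}
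$$
*There is $\gamma_0>0$ such that, if $\lambda_n<\gamma_0\theta_n$ for all $n$, the iterates (1.2) converge strongly to a pair $(u^*,v^*)$ in which $u^*$ solves (1.1) and $v^*\in Fu^*$.*

As in the proof in [15], $\gamma_0$ is independent of the parameter sequences. Otherwise the choice $\gamma_0=\lambda_1/\theta_1$ would make the statement vacuous. We also follow that proof in reading the misprinted coefficient $\alpha_n$ of [15, (3.1)] as $\lambda_n$.

**Statement 1.1 cannot be proved in its published generality, because it is false.** Theorems 3.5 and 3.6 below refute cases (a) and (b), in every $\ell_p$ with $1<p<\infty$, $p\neq2$. The argument in [15] uses its Lemmas 2.6 and 2.7, which assert that $J$ and $J^{-1}$ are Lipschitz on bounded sets. But in $\ell_p$ with $p<2$, the second coordinate of $J(e_1+te_2)$ is asymptotic to $t^{p-1}$ as $t\downarrow0$.

Our aim is a short proof of the correct theorem. For each space in (a) or (b), there is $q\in(1,2]$ such that $E$ and $E^*$ are both $q$-uniformly smooth. We prove Statement 1.1 for all of its spaces and operators, with $\lambda_n^{q-1}$ replacing $\lambda_n$ in the two conditions $\lambda_n=o(\theta_n)$ and $\lambda_n<\gamma_0\theta_n$. For $q=2$ nothing changes. We also identify the limit, and allow any nonincreasing $\{\theta_n\}$ in place of the last condition in (1.3).

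The method of [6, 15] compares the iterates with the solutions of regularized inclusions. It needs a surjectivity theorem to produce those solutions, a theorem on their strong convergence, and an estimate of the distance between consecutive ones. We need none of the three. Instead we show, from the definition of maximality, that the weak cluster points of a running average of the iterates are solutions. Convexity then forces the iterates themselves to converge in norm.

Testing averages against the graph of a monotone operator goes back to the ergodic theorems of Bruck [3] and Passty [12]. The closest use of averaging that we know is by Samadi and Yousefian [14], who estimate similarly weighted averages of a regularized extragradient method in $\mathbb R^n$. Here the average is only a tool in the proof. Our condition on $\{\theta_n\}$ is related to the bounded variation hypothesis of Cominetti, Peypouquet and Sorin [8] for flows in Hilbert space. For Lipschitz operators on Hilbert space, Chen [4] obtains residual bounds for the regularized forward step by a contraction argument, which also avoids the regularized solutions.

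## 2. Preliminaries

A Banach space is *$q$-uniformly smooth* if its modulus of smoothness
$$\rho(\tau)=\sup\left\{\tfrac12(\|x+y\|+\|x-y\|)-1:\ \|x\|=1,\ \|y\|=\tau\right\}$$
satisfies $\rho(\tau)\le c_0\tau^q$ for some $c_0>0$. Since $\rho(\tau)\le\tau$, this property passes to smaller exponents greater than $1$. A space is *$s$-uniformly convex* if its modulus of convexity is at least a positive multiple of $\epsilon^s$. This holds exactly when its dual is $s/(s-1)$-uniformly smooth [10, §1.e]. Our standing assumption is

$(S_q)$ $\quad 1<q\le2$, and both $E$ and $E^*$ are $q$-uniformly smooth.

It holds with $q=\min\{r,2\}$ in case (a), and with $q=\min\{s/(s-1),2\}$ in case (b). For $\ell_p$, $L_p$ and $W^{m,p}$, $1<p<\infty$, it holds with $q=\min\{p,p/(p-1)\}$.

We use the following standard consequences of $(S_q)$; see [5, 10]. The spaces $E$ and $E^*$ are uniformly convex, hence reflexive. The mapping $J:E\to E^*$, determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$, is a homeomorphism, and $J^{-1}$ is the duality mapping of $E^*$. The space $X=E\times E^*$ with norm $(\|u\|^2+\|v\|^2)^{1/2}$ is uniformly convex. Its dual is $E^*\times E$, and its duality mapping is $J_X(u,v)=(Ju,J^{-1}v)$.

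Alber's functional [1] on $X$ is
$$\psi(y,w)=\|y\|^2-2\langle y,J_Xw\rangle+\|w\|^2\ \ge\ (\|y\|-\|w\|)^2. \tag{2.1}$$
Expanding the definition gives the three-point identity
$$\psi(y,w')=\psi(y,w)+\psi(w,w')+2\langle w-y,J_Xw'-J_Xw\rangle. \tag{2.2}$$

The next two lemmas are standard; see [9] for Lemma 2.1(ii) and [16] for Lemma 2.2. We include their proofs.

**Lemma 2.1.** *Assume $(S_q)$.*

*(i) There is $c>0$ such that $\psi(w,w')\le cM^2t^q$ whenever $0<t\le1$, $\|w\|\le M$ and $\|J_Xw'-J_Xw\|\le tM$.*

*(ii) If $\psi(z,w_n)\to0$, then $w_n\to z$.*

*Proof.* (i) Put $\Delta(\xi,h)=\|\xi+h\|^2+\|\xi-h\|^2-2\|\xi\|^2$. In $E$ or $E^*$, with $a_\pm=\|\xi\pm h\|-\|\xi\|$, we have
$$\Delta(\xi,h)=a_+^2+a_-^2+2\|\xi\|(a_++a_-)\le2\|h\|^2+4c_0\|\xi\|^{2-q}\|h\|^q.$$
Apply this to the two components of $\xi=J_Xw$ and $h=J_Xw'-J_Xw$, and add. Then
$$\psi(w,w')\le\psi(w,w')+\psi\big(w,J_X^{-1}(\xi-h)\big)=\Delta(\xi,h)\le(4+8c_0)M^2t^q.$$

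(ii) By (2.1), $\|w_n\|\to\|z\|$ and $\langle z,J_Xw_n\rangle\to\|z\|^2$. Since $\|z+w_n\|\,\|w_n\|\ge\langle z+w_n,J_Xw_n\rangle$, we get $\|z+w_n\|\to2\|z\|$. Uniform convexity gives $w_n\to z$. ∎

Let $\alpha_n\in(0,1)$ with $\sum\alpha_n=\infty$. Call a sequence $\varepsilon_n\ge0$ *negligible* if $\varepsilon_n\le\alpha_n\sigma_n+\beta_n$, where $\sigma_n,\beta_n\ge0$, $\sigma_n\to0$ and $\sum\beta_n<\infty$.

**Lemma 2.2.** *If real numbers $s_n$ satisfy $s_{n+1}\le(1-\alpha_n)s_n+\varepsilon_n$ with $\{\varepsilon_n\}$ negligible, then $\limsup s_n\le0$.*

*Proof.* Given $\delta>0$, choose $m$ such that $\sigma_n\le\delta$ for $n\ge m$ and $\sum_{n\ge m}\beta_n\le\delta$. For $n\geq m$ we have $s_{n+1}-\delta\le(1-\alpha_n)(s_n-\delta)+\beta_n$. Hence $s_n\le2\delta+|s_m-\delta|\prod_{k=m}^{n-1}(1-\alpha_k)$, and the product tends to $0$. ∎

The last fact is needed only for the counterexamples.

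**Remark 2.3.** The subdifferential of a proper lower semicontinuous convex function on a Banach space is maximal monotone [13]. Suppose that $E$ is reflexive, that $\Phi:E\to\mathbb R$ is convex and Lipschitz on bounded sets, and that $\Phi(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. Then $F=\partial\Phi$ is bounded and has nonempty convex values. It is onto, because $\Phi-x^*$ attains its minimum for each $x^*\in E^*$. So $F$ meets all the requirements of Statement 1.1.

## 3. Main results

Consider (1.2) with $\lambda_n,\theta_n\in(0,1)$, and put $\alpha_n=\lambda_n\theta_n$ and $\theta_0=\theta_1$. Our conditions on the parameters are:

- (C1) $\theta_n\to0$ and $\sum\alpha_n=\infty$;
- (C2) $\{(\theta_{n-1}-\theta_n)^+\}$ is negligible;
- (C3) $\{\lambda_n^q\}$ is negligible.

**Remark 3.1.** The last condition of (1.3) gives $(\theta_{n-1}-\theta_n)^+=o(\alpha_n)$, hence (C2). Any nonincreasing $\{\theta_n\}$ also satisfies (C2), since its decrements are summable. Condition (C3) holds if either $\lambda_n^{q-1}=o(\theta_n)$ or $\sum\lambda_n^q<\infty$. For example, all parameter conditions of Theorem 3.3 hold for $\lambda_n=(n+N)^{-a}$ and $\theta_n=(n+N)^{-b}$ when $0<b<(q-1)a$, $a+b\le1$ and $N$ is large.

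Define $\Lambda:X\to2^{X^*}$ and its set of zeros by
$$\Lambda(u,v)=\{(f-v,\,Kv+u):f\in Fu\},\qquad Z=\{(u,v):v\in Fu,\ u+Kv=0\}.$$
The solutions of (1.1) are the first components of the points of $Z$. With $w_n=(u_n,v_n)$, the algorithm reads
$$J_Xw_{n+1}-J_Xw_n=\alpha_n(J_Xw_1-J_Xw_n)-\lambda_n\zeta_n,\qquad\zeta_n\in\Lambda w_n. \tag{3.1}$$

**Lemma 3.2.** *Let $F$ and $K$ be everywhere defined and maximal monotone. Then $\Lambda$ is monotone, and*
$$Z=\{w\in X:\ \langle w-y,\eta\rangle\le0\ \text{ for all }y\in X,\ \eta\in\Lambda y\}. \tag{3.2}$$
*In particular, $Z$ is closed and convex.*

*Proof.* The mapping $\Lambda$ is the sum of the monotone mapping $F\times K$ and the linear mapping $S(u,v)=(-v,u)$, which satisfies $\langle w,Sw\rangle=0$. So $\Lambda$ is monotone, and this gives the inclusion $\subset$.

Conversely, let $w=(u,v)$ belong to the right side of (3.2). For $y=(x,x^*)$, $f\in Fx$ and $\eta=(f-x^*,Kx^*+x)$, we have
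$$0\le\langle y-w,\eta\rangle=\langle x-u,f-v\rangle+\langle Kx^*+u,x^*-v\rangle.$$
Taking $x^*=v$ gives $v\in Fu$, by maximality of $F$. Taking $x=u$ gives $Kv=-u$, by maximality of $K$. ∎

### 3.1. The convergence theorem

**Theorem 3.3.** *Let $E$ satisfy $(S_q)$. Let $F:E\to2^{E^*}$ and $K:E^*\to E$ be everywhere defined, bounded and maximal monotone, and let (1.1) be solvable. For each $w_1=(u_1,v_1)$ there is $\gamma_0>0$, depending only on $E,F,K,q,w_1$, with the following property. If (C1)–(C3) hold and $\lambda_n^{q-1}\le\gamma_0\theta_n$ for all $n$, then every sequence generated by (1.2) converges strongly to the minimizer $(u^*,v^*)$ of $\psi(\cdot,w_1)$ on $Z$. In particular, $u^*$ solves (1.1) and $v^*\in Fu^*$.*

*Proof.* The function $g=\psi(\cdot,w_1)$ is nonnegative, continuous, strictly convex and coercive. It therefore has a unique minimizer $z$ on the nonempty closed convex set $Z$.

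Put $\varepsilon_n=\psi(w_n,w_{n+1})$, and let $\eta\in\Lambda y$. By (2.2) and (3.1),
$$\psi(y,w_{n+1})=\psi(y,w_n)+\varepsilon_n+2\alpha_n\langle w_n-y,J_Xw_1-J_Xw_n\rangle-2\lambda_n\langle w_n-y,\zeta_n\rangle.$$
By (2.2) again, the third term on the right equals $\alpha_n\big(g(y)-\psi(y,w_n)-g(w_n)\big)$. By monotonicity, $\langle w_n-y,\zeta_n\rangle\ge\langle w_n-y,\eta\rangle$. Hence
$$\psi(y,w_{n+1})\le(1-\alpha_n)\psi(y,w_n)+\alpha_n\big(g(y)-g(w_n)\big)-2\lambda_n\langle w_n-y,\eta\rangle+\varepsilon_n. \tag{3.3}$$
Each of the three steps below is one application of (3.3).

**Step 1: the iterates are bounded.** The set $B=\{w:\psi(z,w)\le g(z)+1\}$ contains $w_1$ and is bounded by (2.1). Choose $M>0$ such that $\|w\|\le M$ and $\|\zeta\|+\|J_Xw_1-J_Xw\|\le M$ for all $w\in B$ and $\zeta\in\Lambda w$. Set $\gamma_0=1/(cM^2)$.

If $w_n\in B$, then (3.1) and Lemma 2.1(i) give
$$\varepsilon_n\le cM^2\lambda_n^q\le\alpha_n. \tag{3.4}$$
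Then (3.3) with $(y,\eta)=(z,0)$ yields
$$\psi(z,w_{n+1})\le(1-\alpha_n)\psi(z,w_n)+\alpha_n(g(z)+1)\le g(z)+1.$$
By induction, $w_n\in B$ and (3.4) hold for all $n$. By (C3), $\{\varepsilon_n\}$ is negligible.

**Step 2: the weak cluster points of the averages lie in $Z$.** Define a bounded sequence by
$$\bar w_1=w_1,\qquad\bar w_{n+1}=(1-\alpha_n)\bar w_n+\alpha_nw_n.$$
Fix $y\in X$ and $\eta\in\Lambda y$. Choose $C\ge g(y)+1$ so large that $d_n:=C-\psi(y,w_n)\ge0$ for all $n$. By (3.3) and (3.4),
$$2\lambda_n\langle w_n-y,\eta\rangle\le d_{n+1}-d_n+C\alpha_n.$$
Therefore $s_n:=2\langle\bar w_n-y,\eta\rangle-\theta_{n-1}d_n$ satisfies
$$
\begin{aligned}
s_{n+1}-(1-\alpha_n)s_n&=\theta_n\big(2\lambda_n\langle w_n-y,\eta\rangle-d_{n+1}\big)+(1-\alpha_n)\theta_{n-1}d_n\\
&\le C(\theta_{n-1}-\theta_n)^++C\alpha_n\theta_n .
\end{aligned}
$$
The right side is negligible by (C1) and (C2). Since $\theta_{n-1}d_n\to0$, Lemma 2.2 gives $\limsup\langle\bar w_n-y,\eta\rangle\le0$. By (3.2), every weak cluster point of $\{\bar w_n\}$ lies in $Z$. As $X$ is reflexive and $g$ is weakly lower semicontinuous, it follows that
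$$\liminf g(\bar w_n)\ge g(z). \tag{3.5}$$

**Step 3: the iterates converge.** Convexity gives $g(\bar w_{n+1})\le(1-\alpha_n)g(\bar w_n)+\alpha_ng(w_n)$. Add this to (3.3) with $(y,\eta)=(z,0)$. The terms in $g(w_n)$ cancel, and we obtain
$$t_{n+1}\le(1-\alpha_n)t_n+\varepsilon_n,\qquad\text{where }t_n:=\psi(z,w_n)+g(\bar w_n)-g(z).$$
By Lemma 2.2, $\limsup t_n\le0$. With (3.5), this forces $\psi(z,w_n)\to0$. By Lemma 2.1(ii), $w_n\to z$. ∎

Theorem 3.3 and Remark 3.1 give the corrected form of Statement 1.1.

**Corollary 3.4.** *Put $q=\min\{r,2\}$ in case (a) and $q=\min\{s/(s-1),2\}$ in case (b). Statement 1.1 holds when $\lambda_n=o(\theta_n)$ and $\lambda_n<\gamma_0\theta_n$ are replaced by $\lambda_n^{q-1}=o(\theta_n)$ and $\lambda_n^{q-1}<\gamma_0\theta_n$. This covers $\ell_p$, $L_p$ and $W^{m,p}$, $1<p<\infty$, with $q=\min\{p,p/(p-1)\}$. If $E$ is both 2-uniformly convex and 2-uniformly smooth, Statement 1.1 holds unchanged.*

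The convergence proof is now complete. The rest of the paper shows why the correction is needed.

Let $E=\ell_p$ with $1<p<\infty$, $p\ne2$, and let $q=\min\{p,p/(p-1)\}$, so that $q<2$. Fix $a\in(1/2,1/q)$. For $N\ge64$ put
$$\lambda_n=(n+N)^{-a},\qquad\theta_n=\lambda_n^{q-1}. \tag{3.6}$$
Then $\lambda_n\le1/8$ and $\alpha_n=\lambda_n^q\le2\alpha_{n+1}$. All of (1.3) holds, because $aq<1<2a$, $\lambda_n/\theta_n=\lambda_n^{2-q}$ and $\theta_{n-1}/\theta_n-1=O(1/n)$. Moreover, $\sup_n\lambda_n/\theta_n\to0$ as $N\to\infty$.

To refute Statement 1.1, it thus suffices to find $F,K,u_1,v_1$, independent of $N$, for which (1.2) has a nonconvergent orbit for every $N\ge64$. We write $x(i)$ for the coordinates of $x$, and $e_i$ for the unit vectors of both $E$ and $E^*$.

### 3.2. Failure of the published conditions in $\ell_p$, $1<p<2$

**Theorem 3.5.** *Let $E=\ell_p$, $1<p<2$, and $u_1=0$, $v_1=0$. There are $F$ and $K$ satisfying the hypotheses of Statement 1.1 with the following property. For every $N\ge64$, the iteration (1.2) with parameters (3.6) and suitable $f_n\in Fu_n$ produces a sequence $\{v_n\}$ that does not converge strongly.*

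*Proof.* **Step 1: the operators.** Let $F=\partial(3\|\cdot\|+\|\cdot\|^2)$. Remark 2.3 applies, and $F0$ is the closed ball of radius $3$ about $0$ in $E^*$. For $x\in\ell_p$ with $x\ge0$, put
$$h(x)=\sum_{i\ge1}4^{-i}(1-x(i))^2,\qquad G(x)=\sum_{i\ge1}\big(x(i)^p+2^{-i}x(i)\big).$$
The set $Q=\{x\ge0:G(x)\le1\}$ is a closed convex subset of the unit ball, and $h$ is continuous and strictly convex. For $v\in E^*$, let $Pv$ be the unique minimizer of $\langle x,v\rangle+h(x)$ on $Q$, and set $K=-P$.

If $H$ equals $h$ on $Q$ and $+\infty$ elsewhere, then $K$ is the subdifferential of $v\mapsto H^*(-v)$, where $H^*$ is the convex conjugate. So $K$ is maximal monotone, and $\|Kv\|\le1$.

Let $\omega(i)=2\cdot4^{-i}$. We claim:

- (P1) if $(Pv)(i)>0$, then $v(i)<\omega(i)$;
- (P2) if $v$ is finitely supported, then so is $Pv$, and $\|Pv\|\ge1/2$.

Write $x=Pv$. Since $G(0)<1$, the Lagrange multiplier theorem for convex problems [11, §8.3] applies. It gives $\mu\ge0$ such that $\mu(G(x)-1)=0$ and $x$ minimizes $\langle\cdot,v\rangle+h+\mu G$ on the positive cone. Thus $x(i)$ minimizes
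$$t\mapsto v(i)t+4^{-i}(1-t)^2+\mu(t^p+2^{-i}t)\qquad(t\ge0).$$
Differentiating at $0$ shows that $x(i)>0$ exactly when $v(i)+\mu2^{-i}<\omega(i)$. This proves (P1).

Now let $v$ be finitely supported. If $\mu=0$, then $x(i)=1$ for all large $i$, which is impossible in $\ell_p$. So $\mu>0$. Hence $x(i)=0$ for all large $i$, and $1=G(x)\le2\|x\|$. This proves (P2).

The norm of $\omega$ is less than $1$ in both $E$ and $E^*$. So $\omega\in F0$, and $K\omega=0$ by (P1). Thus $u=0$ solves (1.1).

**Step 2: the orbit.** Put $\xi_n=J^{-1}v_n$. We choose $f_n$ inductively so that $u_n=0$, the vector $\xi_n$ is nonnegative and finitely supported, and $\|(\xi_n-\omega)^+\|\le2$. These properties hold for $n=1$.

Assume them at $n$. Then $\|v_n\|=\|\xi_n\|\le3$, so we may choose $f_n=v_n\in F0$. This gives $u_{n+1}=0$ and
$$\xi_{n+1}=(1-\alpha_n)\xi_n+\lambda_nPv_n. \tag{3.7}$$
Since $v_n(i)=\|\xi_n\|^{2-p}\xi_n(i)^{p-1}$, (P2) shows that the nonnegative vector $\xi_{n+1}$ is finitely supported.

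If $\|\xi_n\|\le1$, then $\|\xi_{n+1}\|\le2$, which suffices. If $\|\xi_n\|>1$ and $(Pv_n)(i)>0$, then (P1) gives $\xi_n(i)^{p-1}<\omega(i)<1$, so $\xi_n(i)<\omega(i)$. In this case, each coordinate of $(\xi_{n+1}-\omega)^+$ is bounded by the corresponding coordinate of either $\lambda_nPv_n$ or $(1-\alpha_n)(\xi_n-\omega)^+$. Since $\lambda_n^p=\alpha_n$,
$$\|(\xi_{n+1}-\omega)^+\|^p\le(1-\alpha_n)2^p+\alpha_n\le2^p.$$
This completes the induction.

**Step 3: nonconvergence.** For $m<n$ put $\tau=\sum_{k=m}^{n-1}\alpha_k=\sum_{k=m}^{n-1}\lambda_k^p$. The function $\|\cdot\|^p$ is superadditive on nonnegative vectors. So (3.7) and (P2) give
$$\|\xi_n-\xi_m\|\ge\Big\|\sum_{k=m}^{n-1}\lambda_kPv_k\Big\|-\sum_{k=m}^{n-1}\alpha_k\|\xi_k\|\ge\tfrac12\tau^{1/p}-3\tau.$$
Fix $\tau_0>0$ with $\frac12\tau_0^{1/p}>3\tau_0$. Since $\alpha_k\to0$ and $\sum\alpha_k=\infty$, we can choose $n=n(m)$ so that $\tau\to\tau_0$ as $m\to\infty$. Thus $\{\xi_n\}$ is not Cauchy. As $J^{-1}$ is continuous, $\{v_n\}$ does not converge strongly. ∎

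### 3.3. Failure of the published conditions in $\ell_p$, $2<p<\infty$

**Theorem 3.6.** *Let $E=\ell_p$, $2<p<\infty$, and $u_1=e_1$, $v_1=0$. There are $F$ and $K$ satisfying the hypotheses of Statement 1.1 with the following property. For every $N\ge64$, the iteration (1.2) with parameters (3.6) and suitable $f_n\in Fu_n$ produces a sequence $\{v_n\}$ that does not converge, even weakly.*

*Proof.* **Step 1: the operators.** Let $K$ be the constant mapping $-e_1$, which is bounded and maximal monotone. Let $F=\partial\Phi$, where
$$\Phi(x)=2|x(1)-1|+\max\{-x(2),3x(2)\}+\big((\|x\|-2)^+\big)^2.$$
Remark 2.3 applies, and $e_1$ solves (1.1). Put $U(s)=e_1-se_2$ for $0\le s\le1$. Then $\|U(s)\|<2$, and
$$Fe_1=[-2,2]e_1+[-1,3]e_2,\qquad FU(s)=[-2,2]e_1-e_2\quad(s>0).$$
With $m(s)=(1+s^p)^{2/p-1}$ and $j(s)=m(s)s^{p-1}$, we have
$$\delta(s):=e_1-JU(s)=(1-m(s))e_1+j(s)e_2.$$
Since $(1+s^p)^{-1}\le m(s)\le1$, we get $0\le1-m(s)\le j(s)\le s^{p-1}$. Also $j(0)=0$ and $j(1)\ge1/2$.

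If $u_n=U(s_n)$ and $v_n=t_ne_2$, then (1.2) gives $v_{n+1}=t_{n+1}e_2$ and
$$e_1-Ju_{n+1}=(1-\alpha_n)\delta(s_n)+\lambda_n(f_n-v_n),\qquad t_{n+1}=(1-\alpha_n)t_n+\lambda_ns_n. \tag{3.8}$$

**Step 2: two admissible moves.** Suppose that $u_n=e_1$ and $v_n=t_ne_2$ with $0\le t_n\le1$. Then $t_{n+1}=(1-\alpha_n)t_n$ for any choice of $f_n$.

*Rest.* Choose $f_n=v_n\in Fe_1$. Then $u_{n+1}=e_1$.

*Excursion, when $t_n\le1/4$.* By continuity there is $s\in(0,1]$ with
$$j(s)=\frac{\lambda_{n+1}(1+t_{n+1})}{1-\alpha_{n+1}}\in[\lambda_{n+1},2\lambda_{n+1}]\subset(0,\tfrac14].$$
Choose
$$f_n=v_n+\frac{\delta(s)}{\lambda_n},\qquad f_{n+1}=v_{n+1}-\frac{(1-\alpha_{n+1})\delta(s)}{\lambda_{n+1}}.$$
The two coordinates of $f_n$ lie in $[0,2]$ and $[0,3]$, so $f_n\in Fe_1$. By (3.8), $u_{n+1}=U(s)$. The first coordinate of $f_{n+1}$ lies in $[-2,0]$ and the second equals $-1$, so $f_{n+1}\in FU(s)$. By (3.8), $u_{n+2}=e_1$.

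Moreover, $s\ge j(s)^{1/(p-1)}\ge\lambda_{n+1}^{q-1}=\theta_{n+1}$. Using $t_n\le1/4$ and $\alpha_n\le2\alpha_{n+1}$, we obtain
$$1\ge t_{n+2}\ge t_n-\tfrac14(\alpha_n+\alpha_{n+1})+\alpha_{n+1}\ge t_n+\tfrac1{12}(\alpha_n+\alpha_{n+1}).$$

**Step 3: nonconvergence.** Starting from $t_1=0$, make excursions until $t_n>1/4$, then rest until $t_n<1/8$, and repeat. Each phase ends because $\sum\alpha_n=\infty$. Hence $v_n=t_ne_2$ has no weak limit. ∎

**Remark 3.7.** For every $\kappa>q$, the parameters (3.6) satisfy $\lambda_n^{\kappa-1}=o(\theta_n)$, and $\sup_n\lambda_n^{\kappa-1}/\theta_n\to0$ as $N\to\infty$. So in $\ell_p$, $p\neq2$, the exponent $q$ in Corollary 3.4 cannot be replaced by any larger number. Both counterexamples use the freedom to select $f_n$ from a multivalued $F$, which Statement 1.1 allows, and in both it is $\{v_n\}$ that fails to converge. They do not decide whether the published conditions suffice for single-valued $F$ when $q<2$.
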